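# A Sharp Threshold for Derivative-Free Methods for Random Tangent Vector Fields on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when an approximate zero of a large random tangent vector field can be found with a number of evaluations that does not grow with the dimension. We consider isotropic Gaussian polynomial fields on the sphere $S^{n-1}$, with an arbitrary amount of asymmetry in each degree. Let $\sigma$ be the ratio between the typical sizes of a directional derivative and of the field. If $\sigma>1$ and the field is not the sum of a gradient and an infinitesimal rotation, then every derivative-free method needs a number of evaluations proportional to $n$ to bring the residual below a fixed constant. This order is attained. In all other cases, any fixed accuracy is reached with a number of evaluations independent of $n$, and for $0<\sigma<1$ the plain residual iteration has the optimal order $\log(1/\varepsilon)$. If products with the adjoint of the Jacobian are allowed, the cost is independent of $n$ in every case.

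## 1 Introduction

We study the cost of solving the nonlinear equation

$$F(x)=0_x, \tag{1}$$

where $F$ is a tangent vector field on a Riemannian manifold of large dimension. When $F$ is a gradient, (1) is the optimality condition of a minimization problem [1]. The gradient method then reaches $\|F(x)\|\le\varepsilon$ in a number of steps controlled by $\varepsilon$ and by bounds on the objective and its derivatives, regardless of the dimension. Methods designed directly for (1) aim to retain this low cost for fields that are not gradients.

Newton's method for (1) requires the Jacobian [3], and the gradient of the merit function $\frac12\|F\|^2$ requires its adjoint. In Euclidean space, the spectral residual methods [18, 19] and their secant acceleration [6] avoid both. On manifolds, Yao, Zhao, Bai and Jin [25] proposed a derivative-free conjugate gradient method. Oviedo and Lara [22] introduced RSANE, whose iterates are

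$$x_{k+1}=R_{x_k}[\pm\tau_kF(x_k)], \tag{2}$$

where $R$ is a retraction. Their convergence theorem allows the method to break down, and their experiments concern gradient fields. This leaves open whether (2), or any other derivative-free method, remains effective on typical large non-gradient problems.

Worst-case results do not decide this question. Strongly monotone fields are solved by (2) at a dimension-free rate [8], but they do not exist on compact manifolds. Finding a zero on the sphere is PPAD-complete [13], and linear systems can require of order $n$ matrix-vector products when the transpose is unavailable [10] (see also [14]). These hardness results concern specially constructed instances.

A standard model of a typical field is the Gaussian ensemble on the sphere introduced in [9]. Fyodorov [12] showed that its mean number of zeros tends to two when a parameter $\sigma$ is below one, and grows exponentially when $\sigma>1$. For gradient fields, Subag [24] gave an algorithm for optimizing the potential. Huang and Sellke proved limits for Lipschitz algorithms [15] and for Langevin dynamics [16], as well as fast convergence of the latter when $\sigma<1$ [17]. Montanari and Subag [20, 21] found the threshold of Lipschitz algorithms for systems of independent random equations, with access to the Jacobian and its adjoint. These works do not address derivative-free methods for (1).

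Motivated by RSANE, we answer the question for this ensemble. The number of evaluations needed to reach a small fixed residual $\varepsilon$, as $n\to\infty$, is as follows.

| Field | Derivative-free methods | With adjoint products |
|---|---|---|
| $0<\sigma<1$ | $\Theta(\log(1/\varepsilon))$, attained by (2) | bounded |
| $\sigma=1$ | bounded | bounded |
| $\sigma>1$, gradient plus infinitesimal rotation | bounded | bounded |
| $\sigma>1$, all other cases | $\Theta(n)$ | bounded |

The main result is the lower bound in the last row. It holds for arbitrarily weak asymmetry and places no restriction on memory, computation, randomization or the choice of evaluation points. The obstruction is nonlinear, since affine fields always have $\sigma\le1$.

Section 2 describes the ensemble and the class of methods. Section 3 shows that a run of any such method is described by a model with a triangular structure. Section 4 proves the lower and upper bounds. Section 5 computes the exact attainable residual for a tensor eigenvalue problem, and Section 6 concludes.

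## 2 Preliminaries on Random Vector Fields

For $x\ne0$, let $P_x$ be the orthogonal projection onto $x^\perp$. On the unit sphere we use the retraction $R_x[\xi]=(x+\xi)/\|x+\xi\|$.

Fix a degree $d\ge1$, weights $\gamma_0,\dots,\gamma_d\ge0$ with $\sum_p\gamma_p^2=1$, and symmetry parameters $\theta_p\in[-1/p,1]$ for $1\le p\le d$. Set $\theta_0=0$ and

$$\Phi(q)=\sum_p\gamma_p^2q^p,\qquad \Psi(q)=\sum_p\theta_p\gamma_p^2q^p .$$

**Definition 1** ([9, 12]). Let $f:\mathbb R^n\to\mathbb R^n$ be the centered Gaussian polynomial map with

$$n\,\mathbb E\,\langle f(x),u\rangle\langle f(y),v\rangle=\Phi(\langle x,y\rangle)\langle u,v\rangle+\Psi'(\langle x,y\rangle)\langle u,y\rangle\langle v,x\rangle. \tag{3}$$

The associated tangent vector field on $S^{n-1}$ is $F(x)=P_xf(x)$.

At any fixed point of the sphere, $\|F(x)\|$ is close to one for large $n$. We use the three numbers

$$\sigma^2=\sum_pp\gamma_p^2,\qquad \nu=\sum_p\theta_p\,p\gamma_p^2,\qquad \omega^2=\sum_p\theta_p^2\,p\gamma_p^2,$$

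which satisfy $0\le\omega\le\sigma$ and $|\nu|\le\sigma\omega$. Unless stated otherwise, constants $c,C>0$ and the notation $O(\cdot)$ depend only on $d$, $(\gamma_p)$ and $(\theta_p)$.

We need an explicit construction of $f$. For a real Hilbert space $V$, let $\mathcal S(V)=\bigoplus_{p=0}^d\mathrm{Sym}^p(V)$, with the Frobenius inner product. Put $\phi(x)=\bigoplus_p\gamma_px^{\otimes p}$, so that $\langle\phi(x),\phi(y)\rangle=\Phi(\langle x,y\rangle)$. Let $\Theta$ multiply the component of degree $p$ by $\theta_p$. For a unit vector $x$,

$$\|(D\phi(x)v)_p\|^2=\gamma_p^2\big(p\|v\|^2+p(p-1)\langle x,v\rangle^2\big),\qquad D\phi(x)^*\phi(x)_p=p\gamma_p^2x. \tag{4}$$

If $\Pi$ is the orthogonal projection onto a subspace $V$, then

$$\phi(x)-\phi(\Pi x)\perp\mathcal S(V),\qquad D\phi(x)v\perp\mathcal S(V)\quad\text{for }v\perp V. \tag{5}$$

On $\mathbb R^n\otimes\mathcal S(\mathbb R^n)$, let $\Gamma$ act in degree $p$ as $(1-\theta_p)I+\theta_p(p+1)\mathrm{Sym}$, where $\mathrm{Sym}$ symmetrizes all $p+1$ factors. Its eigenvalues $1-\theta_p$ and $1+p\theta_p$ lie in $[0,d+1]$. In degree $p$, the difference $\Gamma(v\otimes e)-v\otimes e$ is $\theta_p$ times the sum of the $p$ tensors obtained by exchanging $v$ with a factor of $e$. Hence

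$$\Gamma(u\otimes\phi(x))=u\otimes\phi(x)+x\otimes\Theta D\phi(x)u, \tag{6}$$

$$\langle\Gamma(v\otimes e),u\otimes e'\rangle=\langle v,u\rangle\langle e,e'\rangle\qquad\text{if } v\perp V,\ e'\in\mathcal S(V). \tag{7}$$

Let $G$ be a standard Gaussian tensor, and regard $T=n^{-1/2}\Gamma^{1/2}G$ as a linear map $\mathcal S(\mathbb R^n)\to\mathbb R^n$. By (6), the map $f(x)=T\phi(x)$ has covariance (3).

**Definition 2.** A *derivative-free method* with $K$ evaluations chooses $x_1,\dots,x_K\in\mathbb R^n$ and then an output on $S^{n-1}$. Each choice is a measurable function of the previous values $f(x_i)$ and of a random seed independent of $f$. We denote by $\mathcal K(n,\varepsilon)$ the least $K$ for which some method outputs a point with $\|F\|\le\varepsilon$ with probability at least $1/2$.

**Remark 1.** Since $f$ is a polynomial, $Df(x)v$ is a fixed linear combination of the values $f(x+iv)$, $0\le i\le d$. Thus Definition 2 includes exact directional derivatives, at a cost of $d+1$ evaluations each. It covers RSANE with its sign test and line search, the method of [25], secant methods and Newton-GMRES.

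**Remark 2.** The equality $\omega=\sigma$ means that, among the degrees with $\gamma_p>0$, we have $\theta_p=1$ for $p\ge2$ and $\theta_1=\pm1$. The tensor of degree $p$ is symmetric exactly when $\theta_p=1$, and the linear part is skew-symmetric exactly when $\theta_1=-1$. So $\omega=\sigma$ is the case of a gradient plus a possibly zero infinitesimal rotation. In this case adjoint products can be obtained from evaluations:

$$Df(x)^*v=Df(x)v-(1-\theta_1)Df(0)v. \tag{8}$$

## 3 A Triangular Model for Derivative-Free Methods

Each evaluation reveals a new direction, essentially orthogonal to everything the method has used so far. The following definition records this ordering.

**Definition 3.** A *triangular model* of depth $K$ consists of a real Hilbert space $\mathcal H$, finite-dimensional subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_K$, and a linear map $U:\mathcal S(\mathcal H)\to\mathcal H$. We require that $U^*U=I$, that the range of $U$ be orthogonal to $V_1$, and that

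$$U\big(\mathcal S(V_k)^\perp\big)\subset V_{k+1}^\perp,\qquad 0\le k<K. \tag{9}$$

The fields of the model are

$$\hat f(x)=U\phi(x)+D\phi(x)^*\Theta U^*x,\qquad \hat F(x)=P_x\hat f(x). \tag{10}$$

The second term of $\hat f$ corresponds to the Onsager term in approximate message passing. The next proof uses the Gaussian conditioning technique of that theory [4, 7]. Related arguments give query lower bounds for matrices [23].

**Lemma 1.** *For every $\delta>0$ there is $c(\delta)>0$ such that the following holds for large $n$. To any derivative-free method with $K\le c(\delta)n$ evaluations one can associate a random triangular model of depth $K$, with $\mathcal H\supset\mathbb R^n$ and $x_j\in V_j$, such that with probability at least $1-e^{-c(\delta)n}$,*

$$\|f(x_j)-\hat f(x_j)\|\le\delta\qquad\text{for all } j \text{ with } \|x_j\|\le2 .$$

*Proof.* *Step 1: construction.* Start with $V_0=\{0\}$, $E_0=\{0\}$ and $z_0=0$. At step $j$, choose measurably a space $V_j\subset\mathbb R^n$ of dimension $2j$ containing $V_{j-1}$, $x_j$ and $z_{j-1}$. Then choose a space $E_j\subset\mathcal S(V_j)$ of dimension $j$ containing $E_{j-1}$ and $\phi(x_j)$. Let $e_j$ be a unit vector in $E_j\ominus E_{j-1}$, and let $z_j$ be the projection of $Te_j$ onto $V_j^\perp$.

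The vectors $z_j$ are mutually orthogonal. If $\mathcal G_j$ is the sigma-algebra generated by the seed and $Te_1,\dots,Te_j$, then $x_j$, $V_j$ and $e_j$ are $\mathcal G_{j-1}$-measurable.

*Step 2: conditioning.* Observing $Te_1,\dots,Te_j$ amounts to observing the projection of $G$ onto $L_j=\Gamma^{1/2}(\mathbb R^n\otimes E_j)$. Projections of a standard Gaussian vector onto orthogonal subspaces are independent. By induction, given $\mathcal G_{j-1}$, the component of $G$ in $L_{j-1}^\perp$ is therefore standard Gaussian.

By (7), for $i\in\{j-1,j\}$ the space $L_i$ is the orthogonal sum of $\Gamma^{1/2}(V_j\otimes E_i)$ and $\Gamma^{1/2}(V_j^\perp\otimes E_i)$, and $\Gamma^{1/2}$ is isometric on $V_j^\perp\otimes E_j$. Hence $L_j\ominus L_{j-1}=\mathcal A_j\oplus\mathcal B_j$, where

$$\mathcal A_j=\Gamma^{1/2}(V_j^\perp\otimes e_j),\qquad \mathcal B_j=\Gamma^{1/2}(V_j\otimes E_j)\ominus\Gamma^{1/2}(V_j\otimes E_{j-1}).$$

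The projection of $G$ onto $\mathcal A_j$ is $\sqrt n\,\Gamma^{1/2}(z_j\otimes e_j)$, and $\sqrt n\,z_j$ is conditionally standard Gaussian on $V_j^\perp$. Also, $\mathcal B_j$ lies in the $\Gamma$-invariant space $V_j\otimes\mathcal S(V_j)$.

On $E_K$, the map $T$ does not change if $G$ is replaced by its projection onto $L_K$. Thus it agrees on $E_K$ with

$$\Gamma Z+\Delta,\qquad Z=\sum_jz_j\otimes e_j,\qquad \Delta=n^{-1/2}\sum_j\Gamma^{1/2}\,\mathrm{Proj}_{\mathcal B_j}G .$$

By (6), every evaluation point $x$ satisfies

$$f(x)=Z\phi(x)+D\phi(x)^*\Theta Z^*x+\Delta\phi(x). \tag{11}$$

*Step 3: the remainder.* Choose an isometry $O:\mathbb R^{2K}\to V_K$ whose first $2j$ columns span $V_j$ and are $\mathcal G_{j-1}$-measurable. Fix $p\le d$ and unit vectors $a_0,\dots,a_p\in\mathbb R^{2K}$. Let $Y$ be $Oa_0\otimes\dots\otimes Oa_p$, symmetrized in its last $p$ factors. Then

$$\langle\Delta,Y\rangle=n^{-1/2}\sum_j\langle G,Y_j\rangle,\qquad Y_j=\mathrm{Proj}_{\mathcal B_j}\Gamma^{1/2}Y .$$

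The tensor $Y_j$ depends on $Y$ only through its projection onto $V_j\otimes\mathcal S(V_j)$, so it is $\mathcal G_{j-1}$-measurable. The summands are therefore conditionally centered Gaussian variables. Since the $\mathcal B_j$ are orthogonal, we always have $\sum_j\|Y_j\|^2\le d+1$. The exponential martingale inequality gives

$$\mathbb P(|\langle\Delta,Y\rangle|>\alpha)\le2e^{-n\alpha^2/(2d+2)} .$$

The sphere of $\mathbb R^{2K}$ has a $1/(2d+2)$-net with at most $(4d+5)^{2K}$ points. The norm of a multilinear form of order at most $d+1$ is at most twice its largest absolute value on this net. Since $\Delta\in V_K\otimes\mathcal S(V_K)$, each of its homogeneous components has multilinear norm at most $2\alpha$, except with probability

$$2(d+1)(4d+5)^{2K(d+1)}e^{-n\alpha^2/(2d+2)} .$$

This is exponentially small in $n$ when $K/n$ is small in terms of $\alpha$. Under the same condition, the chi-square tail bound gives $|\|z_j\|-1|\le\alpha$ for all $j$, except with exponentially small probability.

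*Step 4: the isometry.* Let $\mathcal H=\mathbb R^n\oplus\ell^2$. Define $Ue_j=z_j/\|z_j\|$, and let $U$ map $\mathcal S(\mathcal H)\ominus E_K$ isometrically into $\ell^2$. Its range is orthogonal to $V_1$. A tensor orthogonal to $\mathcal S(V_k)$ is orthogonal to $e_1,\dots,e_k$, so its image lies in $\mathrm{span}\{z_j:j>k\}\oplus\ell^2\subset V_{k+1}^\perp$. This proves (9).

On the event of Step 3, $Z$ and $U$ differ on $E_K$ by at most $\alpha$ in operator norm. The same holds for their adjoints on $\mathbb R^n$. Comparing (10) and (11) gives $\|f(x_j)-\hat f(x_j)\|\le C\alpha$ when $\|x_j\|\le2$. Take $\alpha=\delta/C$. ∎

In the sequel, $\Pi_k$ is the projection onto $V_k$ and $Q_k=I-\Pi_k$. Given a unit vector $x\in V_K$, we write

$$y=U\phi(x),\qquad N=U\Theta D\phi(x).$$

Then $\|y\|=1$ and $\hat f(x)=y+N^*x$. By (4),

$$N^*y=\nu x,\qquad \|Nv\|^2\le\omega^2\big(\|v\|^2+d\langle x,v\rangle^2\big). \tag{12}$$

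By (5) and (9), $N$ maps $V_k^\perp$ into $V_{k+1}^\perp$ for $k<K$. In particular it preserves every $V_k^\perp$ with $k\le K$. The same two facts give $\Pi_{k+1}y=\Pi_{k+1}U\phi(\Pi_kx)$, and so

$$\|\Pi_{k+1}y\|^2\le\Phi(\|\Pi_kx\|^2),\qquad 0\le k<K. \tag{13}$$

## 4 Complexity Analysis

### 4.1 The lower bound

We show that $\|\hat F\|$ is bounded below on the unit sphere of $V_K$, uniformly in the depth. The proof distinguishes large and small values of the multiplier $\lambda=\langle x,\hat f(x)\rangle$, with one lemma for each case.

**Lemma 2.** *Let $\rho>\omega$. For every triangular model, every unit $x\in V_K$ and every complex $s$ with $|s|\ge\rho$, we have $\|(I-s^{-1}N^*)^{-1}\|\le C(\rho)$ on the complexification of $\mathcal H$.*

*Proof.* Choose $\eta\in(0,1)$ with $\rho'=\omega\sqrt{1+d\eta}<\rho$. Decompose $\mathcal H$ into the blocks $V_k\ominus V_{k-1}$, $1\le k\le K$, followed by $V_K^\perp$. Call the squared norm of the projection of $x$ onto a block its mass. The last block has mass zero.

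Going from left to right, form groups, each of which is either a single block of mass greater than $\eta$ or a maximal run of blocks of total mass at most $\eta$. Two consecutive groups have total mass greater than $\eta$, so there are at most $2/\eta+1$ groups.

The operator $N$ is block triangular with respect to these groups. Its diagonal block on a group of the first kind is zero, because $NV_{k-1}^\perp\subset V_k^\perp$. On a group of the second kind, its diagonal block has norm at most $\rho'$, by (12). Thus the diagonal blocks of $I-\bar s^{-1}N$ have inverses of norm at most $(1-\rho'/\rho)^{-1}$. The other blocks have norm at most $\sqrt{1+d}$. Since the number of groups is bounded, block substitution bounds the inverse independently of $K$. Taking adjoints completes the proof. ∎

The next lemma rests on the classical hyponormality of the Toeplitz operator $\sigma S+\beta S^*$, where $S$ is a shift and $|\beta|<\sigma$.

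**Lemma 3.** *Assume $\omega<\sigma$, and put $\beta=\nu/\sigma$. Let $S,W$ be operators on a real Hilbert space, and let $g$ be a vector, such that*

$$S^*S=I,\qquad S^*W=0,\qquad W^*W=(\omega^2-\beta^2)I,\qquad S^*g=W^*g=0 .$$

*Let $\lambda\in\mathbb R$ be such that both roots of $s^2-\lambda s+\nu$ have modulus at most $\rho<\sigma$. Then, for all $\xi$,*

$$\|g+\sigma S\xi+\beta S^*\xi+W^*\xi-\lambda\xi\|\ge c(\rho)\|\xi\| .$$

*Proof.* Put $r=g+\sigma S\xi+\beta S^*\xi-\lambda\xi$. Define $\xi_j=W^*S^{*j}\xi$ for $j\ge0$, and $\xi_j=0$ for $j<0$. The operators $S^jW$ have mutually orthogonal ranges, so $(\xi_j)$ is square summable. For $j\in\mathbb Z$, set

$$r_j=\sigma\xi_{j-1}-\lambda\xi_j+\beta\xi_{j+1},\qquad r_j'=\beta\xi_{j-1}-\lambda\xi_j+\sigma\xi_{j+1}.$$

Expanding the squares shows that $\sum_j\|r_j\|^2=\sum_j\|r_j'\|^2$. Both sequences vanish for $j<-1$, while $r_{-1}=\beta\xi_0$ and $r'_{-1}=\sigma\xi_0$. For $j\ge0$, the hypotheses give $r_j=W^*S^{*j}r$. By Bessel's inequality,

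$$(\sigma^2-\beta^2)\|W^*\xi\|^2\le\sum_{j\ge0}\|r_j\|^2\le(\omega^2-\beta^2)\|r\|^2 .$$

Since $|\beta|\le\omega<\sigma$, it follows that $\|r+W^*\xi\|\ge c\|r\|$. Finally, if $s_1,s_2$ are the two roots, then

$$S^*r=(\sigma I-\lambda S^*+\beta S^{*2})\xi=\sigma\Big(I-\frac{s_1}\sigma S^*\Big)\Big(I-\frac{s_2}\sigma S^*\Big)\xi .$$

Therefore $\|r\|\ge\sigma(1-\rho/\sigma)^2\|\xi\|$. ∎

**Proposition 1.** *Assume $\sigma>1$ and $\omega<\sigma$. There is $\varepsilon_1>0$ such that $\|\hat F(x)\|\ge\varepsilon_1$ for every triangular model, of any depth $K$, and every unit $x\in V_K$.*

*Proof.* Write $\hat F(x)=y+N^*x-\lambda x$ and $\varepsilon=\|\hat F(x)\|$. By (12), $|\lambda|\le C$. Let $\rho=(\omega+\sigma)/2$.

*Case 1: some root $s$ of $s^2-\lambda s+\nu$ has $|s|\ge\rho$.* Since $\lambda=s+\nu/s$ and $N^*y=\nu x$, the residual factors as

$$\hat F(x)=(I-s^{-1}N^*)(y-sx).$$

Lemma 2 gives $\|y-sx\|\le C\varepsilon$. Taking real parts and using $\|x\|=\|y\|=1$, we get $\min_\pm\|y\pm x\|\le2C\varepsilon$. By (13), the numbers $a_k=\|\Pi_kx\|$ then satisfy

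$$a_0=0,\qquad a_{k+1}\le\sqrt{\Phi(a_k^2)}+2C\varepsilon .$$

As $\Phi(1)=1$ and $\Phi'(1)=\sigma^2>1$, we can fix $a\in(0,1)$ with $\sqrt{\Phi(a^2)}<a$. If $2C\varepsilon\le a-\sqrt{\Phi(a^2)}$, induction gives $a_k\le a$ for all $k$. This contradicts $a_K=1$. Hence $\varepsilon\ge c$.

*Case 2: both roots have modulus less than $\rho$.* Let $t_k=\|Q_kx\|$, so that $t_0=1$ and $t_K=0$. We claim that

$$t_k\le C_1(t_k^2+\varepsilon)\qquad\text{whenever } t_k\le1/2. \tag{14}$$

We may assume $t_k>0$, and hence $k<K$. Put $m=\Pi_kx$ and $\xi=Q_kx$. Let $D$ be the restriction of $D\phi(m/\|m\|)$ to $V_k^\perp$. By (4),

$$D^*D=\sigma^2I,\qquad D^*\Theta D=\nu I,\qquad D^*\Theta^2D=\omega^2I .$$

Define

$$S=\sigma^{-1}UD,\qquad W=U\Theta D-\beta S,\qquad g=Q_kU\phi(m).$$

The ranges of $S$ and $W$ lie in $U(\mathcal S(V_k)^\perp)$. This space is contained in $V_k^\perp$ and is orthogonal to $U\phi(m)$. Thus $S$, $W$ and $g$ satisfy the hypotheses of Lemma 3 on $V_k^\perp$.

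Taylor's formula gives $\phi(x)=\phi(m)+D\xi+O(t_k^2)$, and $D\phi(x)=D+O(t_k)$ on $V_k^\perp$. Since $N$ preserves $V_k^\perp$,

$$Q_ky=g+\sigma S\xi+O(t_k^2),\qquad Q_kN^*x=Q_kN^*\xi=\beta S^*\xi+W^*\xi+O(t_k^2).$$

Substituting these expressions in $Q_k\hat F(x)$ and applying Lemma 3 proves (14).

Now let $t_*=\min\{1/2,1/(2C_1)\}$, and let $k$ be the last index with $t_k>t_*$. By (14), $t_{k+1}\le2C_1\varepsilon$. Using (13) and the invariance of $V_{k+1}^\perp$ under $N$, we obtain

$$\sqrt{1-\Phi(1-t_*^2)}\le\|Q_{k+1}y\|\le\varepsilon+(|\lambda|+\|N\|)\,t_{k+1}\le C\varepsilon .$$

The left side is a positive constant, which completes the proof. ∎

We can now establish the main result.

**Theorem 1.** *Assume $\sigma>1$ and $\omega<\sigma$. There are $\varepsilon_0,c>0$ such that, for all large $n$, the output $x$ of any derivative-free method with at most $cn$ evaluations satisfies*

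$$\mathbb P\big(\|F(x)\|\ge\varepsilon_0\big)\ge1-e^{-cn}.$$

*Proof.* Add one evaluation at the output. Apply Lemma 1 with $\delta=\varepsilon_1/2$, and then Proposition 1. The claim holds with $\varepsilon_0=\varepsilon_1/2$. ∎

### 4.2 The residual iteration below the threshold

For $\sigma<1$, the simplest instance of (2) is enough. Either fixed sign may be used, since $f$ and $-f$ have the same law.

> **Algorithm 1** (residual iteration)
>
> Given $\tau>0$ and $x_0\in S^{n-1}$ independent of $f$, set $x_{k+1}=R_{x_k}[\tau F(x_k)]$ for $k\ge0$.

Although $F$ need not have a potential, the triangular model supplies a merit function.

**Lemma 4.** *Assume $\sigma<1$. On the unit sphere of a triangular model, let $H(x)=\langle x,U\phi(x)\rangle$ and $a=y-H(x)x$, so that $\|a\|^2=1-H(x)^2$. Then*

$$\langle\operatorname{grad}H,\hat F\rangle\ge(1-\sigma)^2\|a\|^2,\qquad \|\operatorname{grad}H\|\le2\|a\|,\qquad (1-\sigma)\|a\|\le\|\hat F\|\le2\|a\| .$$

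*Proof.* Let $w=U^*(x-Hy)=U^*x-H\phi(x)$. Then $\|w\|\le\|x-Hy\|=\|a\|$. Put $b_p=P_xD\phi(x)^*w_p$. By (4),

$$\operatorname{grad}H=a+\sum_pb_p,\qquad \hat F=a+\sum_p\theta_pb_p,\qquad \sum_p\|b_p\|\le\sum_p\sqrt p\,\gamma_p\|w_p\|\le\sigma\|a\| .$$

This proves the norm bounds. The vectors $b_\pm=\frac12\sum_p(1\pm\theta_p)b_p$ satisfy $\|b_+\|+\|b_-\|\le\sigma\|a\|$. Hence

$$\langle\operatorname{grad}H,\hat F\rangle=\|a+b_+\|^2-\|b_-\|^2\ge(\|a\|-\|b_+\|-\|b_-\|)^2\ge(1-\sigma)^2\|a\|^2 .\qquad∎$$

**Theorem 2.** *Assume $\sigma<1$, and put $\kappa=(1-\sigma)^2$. There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$ and $\varepsilon\in(0,1)$, Algorithm 1 satisfies*

$$\|F(x_k)\|\le\varepsilon\qquad\text{at}\qquad k=\Big\lceil\frac4{\tau\kappa}\log\frac6\varepsilon\Big\rceil ,$$

*with probability tending to one as $n\to\infty$. If $\sigma>0$, then also $\liminf_n\mathcal K(n,\varepsilon)\ge c\log(1/\varepsilon)-C$.*

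*Proof.* Work on the event of Lemma 1 with $\delta=\kappa\varepsilon/20$, for the evaluations at $x_0,\dots,x_k$. The first two derivatives of $H$ on the unit ball are bounded in terms of $d$. So there is $L=L(d)\ge1$ such that, for tangent $\xi$,

$$H(R_x[\xi])\ge H(x)+\langle\operatorname{grad}H(x),\xi\rangle-L\|\xi\|^2 .$$

Take $\tau_0=\kappa/(32L)$, and write $H_j=H(x_j)$. With $a$ taken at $x_j$, Lemma 4 yields

$$H_{j+1}-H_j\ge\tau(\kappa\|a\|^2-2\delta\|a\|)-L\tau^2(8\|a\|^2+2\delta^2)\ge\frac{\tau\kappa}2(1-H_j^2)-\frac{5\tau\delta^2}\kappa .$$

The first evaluation point lies in $V_1$, so $H_0=0$. Since $10\delta^2\le\kappa^2$, induction gives $H_j\ge0$ and

$$1-H_j\le(1-\tau\kappa/2)^j+10\delta^2/\kappa^2. \tag{15}$$

Consequently,

$$\|F(x_k)\|\le2\sqrt{2(1-H_k)}+\delta\le3e^{-\tau\kappa k/4}+10\delta/\kappa\le\varepsilon .$$

For the lower bound, let $\chi=\sqrt{1-\Phi(0)}\in(0,\sigma]$. Convexity gives $1-\Phi(1-t^2)\ge\chi^2t^2$. Consider a unit $x\in V_K$ in any triangular model, and let $t_j=\|Q_jx\|$. From (13) and $\min_\pm\|y\pm x\|\le\sqrt2\|a\|$ we get $t_{j+1}\ge\chi t_j-\sqrt2\|a\|$. As $t_0=1$ and $t_K=0$, it follows that $\sqrt2\|a\|\ge(1-\chi)\chi^K$. Thus $\|\hat F(x)\|\ge c\chi^K$. Lemma 1 with $\delta=\varepsilon$, applied after adding an evaluation at the output, finishes the proof. ∎

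**Remark 3.** A method may draw $g\sim\mathcal N(0,I/n)$ and work with $(f+\eta g)/\sqrt{1+\eta^2}$. This field belongs to the ensemble, has a positive constant weight, and has parameter $\sigma/\sqrt{1+\eta^2}$. With probability tending to one, a residual $\varepsilon'$ for it gives $\|F\|\le\sqrt{1+\eta^2}\,\varepsilon'+2\eta$. Hence the cost is bounded in $n$ also when $\sigma=1$.

### 4.3 Crossing the threshold with the adjoint

Assume $\sigma>1$. We maintain an approximate solution of $f(x)=\lambda x$ while $x$ moves from the interior of the ball to the sphere. The use of small orthogonal steps is due to Subag [24], and was applied to independent random equations by Montanari and Subag [20]. Here the equations are correlated, and the multiplier has to change along the path.

By Remark 3 we may assume $\gamma_0>0$. Then $q\Phi'(q)/\Phi(q)$ increases strictly from $0$ to $\sigma^2$ on $[0,1]$, so it equals one at a unique $q_*\in(0,1)$. Some $\gamma_p$ with $p\ge2$ is positive, so $\Phi'+\Psi'>0$ on $[q_*,1]$. On this interval define

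$$\ell=\frac{\Phi'+\Psi'}{\sqrt{\Phi'}},\qquad \mu=\frac{\Psi''}{\Phi'+\Psi'},\qquad \lambda(q)=\ell(q_*)\exp\int_{q_*}^q\mu .$$

Since $\Psi'\le\Phi'$, we have

$$\Big(\log\frac\ell\lambda\Big)'=\frac{\Phi''}{\Phi'+\Psi'}-\frac{\Phi''}{2\Phi'}\ge0,\qquad\text{and hence}\qquad 0<\lambda\le\ell. \tag{16}$$

Apply the net argument of Lemma 1 to $T$ itself, with nets in $\mathbb R^n$. It gives a constant $\Lambda_0$ and an event $\Omega$, of probability tending to one, on which $f$ and its first three derivatives have norm at most $\Lambda_0$ in the unit ball. Put $\Lambda=\Lambda_0+\max\lambda$ and

$$Y_x=P_x\big(Df(x)-\lambda(\|x\|^2)I\big)P_x .$$

> **Algorithm 2** (continuation with adjoint products)
>
> **Require:** $\alpha\in(0,1)$, integers $J,m\ge1$, and $h=(1-q_*)/J$.
>
> 1. Using Algorithm 1, find $x_0$ with $\|x_0\|^2=q_*$ and $\|f(x_0)-\lambda(q_*)x_0\|\le\alpha$.
> 2. For $k=0,\dots,J-1$:
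>    - draw an independent $g\sim\mathcal N(0,I/n)$;
>    - normalize $(I-\Lambda^{-2}Y_{x_k}^*Y_{x_k})^mP_{x_k}g$ to obtain a unit vector $v_k$;
>    - set $x_{k+1}=x_k+\sqrt h\,v_k$.
> 3. Return $x_J$.

Since $v_k\perp x_k$, we have $\|x_k\|^2=q_*+kh$, and $x_J$ lies on the sphere. Step 1 is justified in the proof of Theorem 3.

We use one known fact. Let $X$ be a centered Gaussian $n\times n$ matrix with $n\,\mathbb EX_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\vartheta\delta_{il}\delta_{jk}$, where $-1<\vartheta\le1$.

**(E)** *For real $|z|\le1+\vartheta$, the expected empirical law of the singular values of $X-zI$ converges to a law whose support contains $0$.*

Indeed, $X$ converges in $*$-moments to the elliptic element [2]. The Brown measure of that element is uniform on the filled ellipse with semiaxes $1\pm\vartheta$ [5], so $z$ belongs to its spectrum. In a von Neumann algebra with a faithful tracial state, this puts $0$ in the support of the singular value law. For $\vartheta=1$, (E) follows from the semicircle law.

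For $v\perp x$, define the vector-valued quadratic form

$$B_x[v]=\tfrac12D^2f(x)[v,v]-\mu(\|x\|^2)\langle v,Df(x)v\rangle\,x .$$

Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, with all other parameters fixed.

**Lemma 5.** *Fix $q\in[q_*,1]$ and $\alpha>0$. For all sufficiently large $m$, the following holds. Let $x$ and $r$ be random vectors, possibly depending on $f$, with $\|x\|^2=q$ and $\|r\|\le1$. Compute $v$ from $x$ as in Step 2, with $g$ independent of $(f,x,r)$, and put $w=Df(x)v-\lambda(q)v$. Then*

$$\|w\|\le\alpha+o(1),\qquad \langle r,w\rangle=o(1),\qquad \langle r,B_x[v]\rangle=o(1).$$

*Proof.* First let $x$ and $r$ be deterministic, and put $A=P_xDf(x)P_x$. Differentiating (3) shows that, for $u,u',v,v'\perp x$,

$$n\,\mathbb E\langle u,Av\rangle\langle u',Av'\rangle=\Phi'(q)\langle u,u'\rangle\langle v,v'\rangle+\Psi'(q)\langle u,v'\rangle\langle u',v\rangle,$$

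$$n\,\mathbb E\big\langle r,\tfrac12D^2f(x)[v,v]\big\rangle\langle u',Av'\rangle=\Psi''(q)\langle r,x\rangle\langle v,u'\rangle\langle v,v'\rangle .$$

By the choice of $\mu$, the jointly Gaussian objects $B_x$ and $A$ are uncorrelated, and hence independent. By (16), fact (E) applies to $A/\sqrt{\Phi'(q)}$ with $\vartheta=\Psi'(q)/\Phi'(q)$ and $z=\lambda(q)/\sqrt{\Phi'(q)}$. So the limiting singular value law $\pi$ of $Y_x$ has $0$ in its support.

Let $\psi(s)=(1-s^2/\Lambda^2)_+^m$. As $m\to\infty$, the probability measure proportional to $\psi^2d\pi$ concentrates at zero. For large $m$, therefore,

$$\int\psi^2d\pi>0,\qquad \int s^2\psi^2d\pi\le\alpha^2\int\psi^2d\pi. \tag{17}$$

Let $M_x=\psi((Y_x^*Y_x)^{1/2})P_x$, and let $B_{x,r}$ be the symmetric matrix of the form $\langle r,B_x[P_x\,\cdot\,]\rangle$. We claim that, uniformly in $x$ and $r$,

$$\frac{\operatorname{tr}M_x^2}n=\int\psi^2d\pi+o(1),\qquad \frac{\operatorname{tr}(Y_x^*Y_xM_x^2)}n=\int s^2\psi^2d\pi+o(1),\qquad \frac{\operatorname{tr}(B_{x,r}M_x^2)}n=o(1). \tag{18}$$

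The first two quantities are averages of Lipschitz functions of the singular values. They are thus $O(n^{-1/2})$-Lipschitz in $A$ for the Frobenius norm, with constants depending on $m$. The covariance operator of $A$ has norm $O(1/n)$. By Gaussian concentration, a deviation of any fixed size has probability at most $e^{-c'n^2}$ for large $n$, with $c'>0$ independent of $n$, $x$ and $r$.

Given $A$, the third quantity is a centered Gaussian variable of variance $O(n^{-3}\|M_x^2\|_F^2)=O(n^{-2})$, so it obeys the same bound. On $\Omega$, we have $M_x=(I-\Lambda^{-2}Y_x^*Y_x)^mP_x$, and all three quantities are Lipschitz in $(x,r)$ with a constant independent of $n$. A union bound over a net of size exponential in $n$ proves (18).

Now condition on $f$, $x$ and $r$, on the event $\Omega$. Linear forms in $g$ of bounded norm are $o(1)$. Quadratic forms in $g$ of bounded operator norm equal their normalized traces up to $o(1)$. Since $v=M_xg/\|M_xg\|$, relations (17) and (18) give $\|Y_xv\|\le\alpha+o(1)$ and $\langle r,B_x[v]\rangle=o(1)$. The statement on linear forms gives $\langle r,w\rangle=o(1)$ and $\langle x,w\rangle=o(1)$. As $P_xw=Y_xv$, the lemma follows. ∎

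**Theorem 3.** *For every field of Definition 1 and every $\varepsilon>0$, there is a randomized method that finds $x\in S^{n-1}$ with $\|F(x)\|\le\varepsilon$, with probability tending to one. The number of values $f(x)$ and products $Df(x)v$ and $Df(x)^*v$ that it uses is independent of $n$.*

*Proof.* By Theorem 2 and Remark 3, we may assume $\sigma>1$ and $\gamma_0>0$. We use Algorithm 2.

For $q<q_*$, the field $f(\sqrt q\,\cdot)/\sqrt{\Phi(q)}$ belongs to the ensemble, with parameters $\sigma_q^2=q\Phi'(q)/\Phi(q)<1$ and $\nu_q=q\Psi'(q)/\Phi(q)$. Apply Algorithm 1 to it. By (15), a bounded number of steps makes $\|y-x\|^2=2(1-H)$ as small as desired. By (12),

$$\hat f(x)=(1+\nu_q)x+O(\|y-x\|).$$

Undoing the scaling gives a point of squared norm $q$ that solves $f(x)=\lambda_qx$ to any prescribed accuracy, where $\lambda_q=(1+\nu_q)\sqrt{\Phi(q)/q}$. As $q\uparrow q_*$, we have $\lambda_q\to\ell(q_*)$. Since $f$ is Lipschitz on $\Omega$, taking $q$ close to $q_*$ and rescaling the point carries out Step 1.

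Given $\alpha$ and $J$, choose $m$ so that Lemma 5 holds at the finitely many values $q_k=q_*+kh$. Put

$$r_k=f(x_k)-\lambda(q_k)x_k,\qquad w_k=Df(x_k)v_k-\lambda(q_k)v_k .$$

On $\Omega$, these vectors are bounded. Taylor's formula and $\lambda'=\mu\lambda$ give

$$r_{k+1}=r_k+\sqrt h\,w_k+h\big(B_{x_k}[v_k]+\mu(q_k)\langle v_k,w_k\rangle x_k\big)+O(h^{3/2}).$$

Taking squared norms and applying Lemma 5 in the direction of $r_k$, we find

$$\|r_{k+1}\|^2\le\|r_k\|^2+C\alpha h+Ch^{3/2}+o(1),$$

where $C$ does not depend on $\alpha$, $J$ or $m$. Summing over $k$,

$$\|F(x_J)\|^2\le\|r_J\|^2\le\alpha^2+C\alpha+C\sqrt h+o(1).$$

It remains to take $\alpha$ small and $J$ large. ∎

The three theorems give the classification announced in the introduction.

**Corollary 1.** *If $\sigma\le1$ or $\omega=\sigma$, then $\limsup_n\mathcal K(n,\varepsilon)<\infty$ for every $\varepsilon>0$. In all other cases there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and all large $n$,*

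$$cn\le\mathcal K(n,\varepsilon)\le C(\varepsilon)\,n .$$

*Proof.* The case $\sigma\le1$ follows from Theorem 2 and Remark 3. If $\omega=\sigma$, then (8) and Remark 1 simulate each product in Theorem 3 with at most $2(d+1)$ evaluations. In general, $(d+1)n$ evaluations determine the whole Jacobian at a point, so Theorem 3 gives the linear upper bound. The lower bound is Theorem 1. ∎

## 5 Tensor Eigenvalue Computation on the Sphere

In the simplest nonlinear example, the residual at which derivative-free methods stall can be computed exactly. Let $d\ge2$ and

$$f_i(x)=\sum_{j_1,\dots,j_d}A_{ij_1\dots j_d}\,x_{j_1}\cdots x_{j_d},$$

where the entries of $A$ are independent $\mathcal N(0,1/n)$ variables. The zeros of $F$ are the real unit eigenvectors of $A$. Here $\Phi(q)=q^d$ and $\Psi=0$.

The integral $\int_0^1\sqrt{\Phi'}$ in the next proof is familiar as an algorithmic threshold for spherical spin glasses [15, 24]. The scheme that attains it follows the incremental construction of [11].

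**Proposition 2.** *For every $\delta>0$ there is $c(\delta)>0$ such that any derivative-free method with at most $c(\delta)n$ evaluations outputs a point with*

$$\|F(x)\|\ge\frac{d-1}{d+1}-\delta ,$$

*with probability tending to one. Conversely, a number of evaluations independent of $n$ suffices to reach $\frac{d-1}{d+1}+\delta$ with probability tending to one.*

*Proof.* Let $\mathcal I=\int_0^1\sqrt{\Phi'}=2\sqrt d/(d+1)$, so that $\sqrt{1-\mathcal I^2}=(d-1)/(d+1)$. In a triangular model $\hat f(x)=y$, and hence $\|\hat F(x)\|^2=1-\langle x,y\rangle^2$. By Lemma 1, the first claim follows once we show that $|\langle x,y\rangle|\le\mathcal I$ for unit $x\in V_K$.

Put $q_k=\|\Pi_kx\|^2$, $b_k=\|(\Pi_k-\Pi_{k-1})y\|$ and $w_k=\sqrt{\Phi'(q_{k-1})}$. By (13), $\sum_{i\le k}b_i^2\le\Phi(q_{k-1})$. In particular $b_k=0$ when $q_{k-1}=0$, and we omit those indices. Then

$$|\langle x,y\rangle|\le\sum_kb_k\sqrt{q_k-q_{k-1}}\le\frac12\sum_kw_k(q_k-q_{k-1})+\frac12\sum_k\frac{b_k^2}{w_k}.$$

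The first sum on the right is a lower Riemann sum for $\mathcal I$. Since $w_k$ is nondecreasing, summation by parts bounds the second by

$$\sum_k\frac{\Phi(q_{k-1})-\Phi(q_{k-2})}{\sqrt{\Phi'(q_{k-1})}}\le\mathcal I .$$

For the converse, fix $J$. Take $x_0=0$, where $f$ vanishes, and a deterministic $x_1$ with $\|x_1\|^2=1/J$. For $1\le k<J$, set

$$x_{k+1}=x_k+\frac1{\sqrt J}\,\frac{f(x_k)-f(x_{k-1})}{\|f(x_k)-f(x_{k-1})\|}.$$

By Lemma 1, $f=U\phi+o(1)$ at the evaluation points of norm at most two. As $U$ is an isometry whose range is orthogonal to $x_1$, induction gives $\langle x_i,x_j\rangle=\min(i,j)/J+o(1)$. Hence $\|x_J\|$ and $\|f(x_J)\|$ equal $1+o(1)$, and

$$\langle x_J,f(x_J)\rangle=\sum_{k=1}^{J-1}\sqrt{\frac{\Phi(k/J)-\Phi((k-1)/J)}J}+o(1).$$

The sum tends to $\mathcal I$ as $J\to\infty$. Output $x_J/\|x_J\|$. ∎

For example, on a random quadratic field the residual starts near $1$, and no derivative-free method with $o(n)$ evaluations brings it asymptotically below $1/3$. If the tensor is symmetrized, or if adjoint products are available, any fixed accuracy is reached at a cost independent of $n$.

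## 6 Concluding Remarks

We have classified the isotropic Gaussian polynomial fields of Definition 1 for which equation (1) can be solved approximately by a derivative-free method at a dimension-free cost. Apart from gradients plus infinitesimal rotations, the boundary is $\sigma=1$, the same value at which the mean number of zeros becomes exponential [12]. Below it, the residual direction already gives the optimal order. Above it, no spectral step size, line search or secant acceleration avoids a cost proportional to $n$. Oviedo and Lara [22] suggested falling back on the gradient of the merit function after a breakdown. That gradient is an adjoint product, and Theorems 1 and 3 show that adjoint products supply information which a bounded number of evaluations cannot replace.

Our statements concern a fixed accuracy as $n\to\infty$, and Algorithm 2 evaluates $f$ inside the ball. We have not optimized the dependence on $\varepsilon$ in Theorem 3. The exact limiting residual for general parameters, and the extension to the Stiefel and oblique manifolds, remain open.
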